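\documentclass[a4paper,10pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[breaklinks]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prp}[thm]{Proposition}

\newcommand{\Adv}{\mathrm{ADV}^{\pm}}
\newcommand{\E}{\mathop{\mathbb{E}}\nolimits}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\elem}[1]{[\![#1]\!]}
\newcommand{\eps}{\varepsilon}

\title{Quantum Learning of Symmetric Juntas via Elementary Arguments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the problem of finding the $k$ relevant variables of a black-box Boolean function that is known to apply a fixed symmetric function $h$ to them. Belovs expressed the adversary bound of this problem through Krawtchouk polynomials. He also showed that its quantum query complexity is $\Theta(\sqrt k)$ for OR, $\Theta(k^{1/4})$ for exact-half, and $O(k^{1/4})$ for majority.

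We give short elementary proofs of all four theorems, with no loss in their statements. The general formula follows from a change of basis in a plane and a covariance identity, without representation theory. The three upper bounds come from explicit algorithms of a few lines each, without the adversary bound. In particular, we solve combinatorial group testing with $7\lceil\pi\sqrt k\rceil$ queries, using only single-qubit rotations and measurements between them. As in the original work, the three learning algorithms have exact versions.
\end{abstract}

\section{Introduction}
In exact learning from membership queries~\cite{angluin}, the learner evaluates an unknown function at points of its choice, and must name the function among the members of a known class. A classical query reveals one bit, but a quantum query may reveal many more: the Bernstein--Vazirani algorithm~\cite{bv} learns a parity of any number of variables with one query. This paper is about a family of problems where large savings are also known, but where the optimal algorithms were obtained indirectly, from solutions to semi-definite programs.

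\paragraph{The problem and related work}
Fix a symmetric function $h\colon\{0,1\}^k\to\{0,1\}$. An oracle receives an $n$-bit string and evaluates $h$ on the bits in a hidden $k$-subset $A$. The goal is to find $A$. The problem is due to Ambainis and Montanaro~\cite{am}. If $h$ is OR and smaller sets $A$ are allowed too, it is known as combinatorial group testing.

The main theorem of Belovs~\cite[Theorem~4]{belovs} writes the adversary bound of this problem, for every $h$, as an optimisation problem in $k+1$ real variables. From it, he derives the bounds $\Theta(k^{1/4})$ for exact-half and $O(k^{1/4})$ for majority~\cite[Theorems~7 and~8]{belovs}. A separate construction gives $\Theta(\sqrt k)$ for group testing~\cite[Theorem~3]{belovs}.

The closest later work is by Montanaro and Shao~\cite{ms}. They learn exact-half and majority by Fourier sampling and amplitude amplification, and they derive a time-efficient group testing algorithm from~\cite{abrw}. These algorithms match Belovs's bounds up to logarithmic factors. Krivcenko, Nguyen and de Wolf~\cite{knw} used the adversary bound to show that the true complexity for majority is $\Theta(\log k)$. Cornelissen \emph{et al.}~\cite{wildcards} carried out a symmetry reduction of the adversary bound for the related problem of search with generalised wildcards.

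\paragraph{Our contribution}
We reprove the main theorem of~\cite{belovs} and all three bounds, without extra logarithms. Section~\ref{sec:group} treats group testing. Section~\ref{sec:general} proves the general formula as an exact equality. Sections~\ref{sec:half} and~\ref{sec:majority} treat exact-half and majority, and Section~\ref{sec:further} makes the algorithms exact. Section~\ref{sec:general} is independent of the algorithms. Apart from textbook facts, the only result we use without proof is exact amplitude amplification.

\paragraph{Previous techniques}
The proof of the general formula in~\cite{belovs} symmetrises the adversary matrix, decomposes it along Specht modules, and restricts these to a subgroup with the Littlewood--Richardson rule. Krawtchouk polynomials appear as limits of the resulting projectors. The passage to the limit needs a compactness argument, and a separate treatment of very small and very large queries.

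The algorithms rely on the theorem that turns a dual adversary solution into a quantum walk~\cite{lmrss}. For group testing, the dual solution is short, but the algorithm is hidden inside this conversion. For exact-half and majority, one also needs the general formula, its semi-definite dual, and an inductive construction of a feasible point.

\paragraph{Our techniques}
For group testing, we slowly rotate $n$ qubits from $\ket0$ to $\ket1$, and use the oracle to hold the qubits of $A$ at $\ket 0$. For one qubit, this is the Zeno-type bomb tester of Kwiat \emph{et al.}~\cite{kwiat}. With steps of angle $\theta$, each step fails with probability about $k\theta^2$, so avoiding all failures would take $\Omega(k)$ steps. Instead, we take $\theta$ of order $1/\sqrt k$ and repair each failure. The repair is the alternating measurement trick of Marriott and Watrous~\cite{mw}, in the form used for state preparation by Schwarz \emph{et al.}~\cite{stv}. What makes it applicable is that both measurements cost one query, and neither disturbs the qubits outside $A$.

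For the general formula, we replace $k$-subsets by $k$ independent samples from a probability space. There, the Krawtchouk matrices appear exactly, with no limit, through their classical description by symmetric powers of a $2\times2$ matrix (see~\cite{koornwinder}). An arbitrary adversary matrix is moved to this setting by giving the $n$ variables random labels and applying Hoeffding's covariance calculation~\cite{hoeffding}. In this step we weight the matrix by its principal eigenvector, as in the automorphism principle of~\cite{hls}. To move back, we delete the tuples with repeated entries, in the spirit of~\cite{ksum}.

For exact-half, we use the same two tools as Montanaro and Shao. One sample costs $O(k^{1/4})$ queries and reveals half of $A$ on average. Fixing the revealed variables leaves a smaller instance of the same problem, so the costs form a geometric series. The same halving drives the induction in Belovs's dual solution, and our algorithm can be seen as its operational counterpart. Majority then reduces to exact-half.

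\section{Preliminaries}
\label{sec:prelim}
We write $[n]=\{1,\dots,n\}$ and identify subsets of $[n]$ with $n$-bit strings. The entries of a matrix $M$ are $M\elem{i,j}$, its transpose is $M^*$, and its spectral norm is $\|M\|$. An empty matrix has norm $0$. We use the standard estimate
\begin{equation}
\label{eqn:binomial}
2^{-k}\binom{k}{\floor{k/2}}=\Theta(1/\sqrt k).
\end{equation}

\paragraph{Quantum query complexity}
A query to a Boolean function $f$ is the unitary $O_f\colon\ket S\ket b\mapsto\ket S\ket{b\oplus f(S)}$. The query complexity $Q$ of a problem is the least worst-case number of queries that gives the right answer with probability at least $2/3$. Intermediate measurements are allowed, since they can be deferred.

Our algorithms never give a wrong answer, but make a random number of queries. If its expectation is at most $N$, then aborting any run that needs more than $3N$ queries gives a bounded-error algorithm, by Markov's inequality. So it is enough to bound expectations.

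\begin{lem}[Exact amplitude amplification {\cite[Section 2.1]{bhmt}}]
\label{lem:amplification}
Let $U$ be a unitary and $\Pi$ an orthogonal projector, and suppose that $a=\|\Pi U\ket0\|^2>0$ is known. Then $\Pi U\ket0/\sqrt a$ can be prepared exactly, up to a global phase, with $O(1/\sqrt a)$ uses of $U$, $U^{-1}$, and the unitary that flips an ancilla qubit on the range of $\Pi$.
\end{lem}

Both of our query lower bounds are instances of the hybrid argument of Bennett \emph{et al.}~\cite{bbbv}.

\begin{lem}
\label{lem:hybrid}
Let $\cD$ be a family of at least two Boolean functions, and $g$ a Boolean function with the same domain. Suppose that, for each $S$, at most an $\eps$ fraction of $f\in\cD$ have $f(S)\ne g(S)$. Then identifying $f\in\cD$ takes $\Omega(1/\sqrt\eps)$ queries.
\end{lem}

\begin{proof}
Take a $T$-query algorithm. Let $\psi_f$ be its final state on oracle $f$, let $\Pi_f$ project onto the answer $f$, and let $\phi_i$ be its state before the $i$th query on oracle $g$. Exchanging the oracles one at a time gives $\|\psi_f-\psi_g\|\le\sum_i\|(O_f-O_g)\phi_i\|$. For uniformly random $f\in\cD$, we have $\E\|(O_f-O_g)\phi_i\|^2\le4\eps$ and $\E\|\Pi_f\psi_g\|^2\le1/2$. Hence $\sqrt{2/3}\le\E\|\Pi_f\psi_f\|\le\sqrt{1/2}+2T\sqrt\eps$.
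\end{proof}

\paragraph{Formulation of the problem}
Let $h$ be a non-constant symmetric function of $k$ bits, and let $W_h$ be the set of Hamming weights on which it equals $1$. Let $\cC$ be the set of $k$-subsets of $[n]$. For $A\in\cC$ and $S\subseteq[n]$, put $f_A(S)=1$ if $|A\cap S|\in W_h$, and $f_A(S)=0$ otherwise. The problem $L^n_h$ is to find $A$ by querying $f_A$. Its complexity is non-decreasing in $n$, and $Q(L_h)$ denotes the limit. All our upper bounds hold for every $n$.

\paragraph{Adversary bound}
For a $\cC\times\cC$ matrix $\Gamma$, let $\Gamma\circ\Delta_S$ be its submatrix on the rows $A$ with $f_A(S)=0$ and the columns $B$ with $f_B(S)=1$. Call $\Gamma$ \emph{feasible} if it is real and symmetric, has zero diagonal, and satisfies
\[
\|\Gamma\circ\Delta_S\|\le1\qquad\text{for all } S\subseteq[n].
\]
The adversary bound $\Adv(L_h^n)$ is the largest norm of a feasible matrix. Padding by zeroes shows that it is non-decreasing in $n$, and $\Adv(L_h)$ denotes the limit. This quantity matters because $Q(L_h)=\Theta(\Adv(L_h))$~\cite{hls,lmrss}, although none of our proofs uses that fact.

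\section{Combinatorial Group Testing}
\label{sec:group}
In this section, $1\le k<n$, the hidden set $A\subseteq[n]$ has size \emph{at most} $k$, and $f_A(S)=1$ iff $S$ meets $A$. The problem $L_{\mathrm{OR}_k}$ is the special case $|A|=k$.

\begin{thm}
\label{thm:group}
Combinatorial group testing has quantum query complexity $\Theta(\sqrt k)$.
\end{thm}

\begin{proof}
For the lower bound, apply Lemma~\ref{lem:hybrid} to the sets $A=[k+1]\setminus\{j\}$ with $j\in[k+1]$, and let $g(S)=1$ iff $S$ meets $[k+1]$. Then $f_A(S)\ne g(S)$ only if $S\cap[k+1]=\{j\}$, so we may take $\eps=1/(k+1)$.

For the upper bound, let $T=\lceil\pi\sqrt k\rceil$ and $\theta=\pi/(2T)$. The algorithm keeps a register of $n$ qubits. Let $R$ apply the rotation
\[
\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}
\]
to each of them. To \emph{test} means to query $f_A$ on the register, with a fresh answer qubit, and to measure the answer.
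\begin{enumerate}\itemsep0pt
\item Start in $\ket{0^n}$.
\item Repeat the following round $T$ times.
\begin{enumerate}\itemsep0pt
\item Apply $R$ and test.
\item While the most recent test returned $1$: apply $R^{-1}$, test, apply $R$, and test.
\end{enumerate}
\item Measure the register, and output the positions that contain $0$.
\end{enumerate}

Let $\alpha$ be the all-zero state of the qubits in $A$. A test performs the projective measurement $\{\alpha\alpha^*,\,I-\alpha\alpha^*\}$ on these qubits and does nothing to the others. Every round ends with the outcome $0$, so it leaves the qubits in $A$ in the state $\alpha$. Every other qubit is rotated by a net angle $\theta$ per round, so it ends in $\ket1$. The output is therefore $A$.

It remains to count the queries in a round. If $A$ is empty, there is one. Otherwise, consider only the qubits in $A$, and put $\beta=R\alpha$ and
\[
a=\ip{\alpha,\beta}^2=(\cos\theta)^{2|A|},\qquad\text{so that}\qquad 1>a\ge1-k\theta^2\ge\tfrac34 .
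\]
The sequence ``$R^{-1}$, test, $R$'' performs the measurement $\{\beta\beta^*,\,I-\beta\beta^*\}$. Thus, starting from $\beta$, the round alternates two measurements that preserve the plane spanned by $\alpha$ and $\beta$. In this plane, they are measurements in orthonormal bases $\{\alpha,\alpha^\perp\}$ and $\{\beta,\beta^\perp\}$.

The loop is entered with probability $1-a$, and each of its iterations starts in $\alpha^\perp$. An iteration reaches $\alpha$ through $\beta$ with probability $(1-a)a$, and through $\beta^\perp$ with probability $a(1-a)$. It costs two queries, so the expected cost of the round is
\[
1+(1-a)\cdot\frac{2}{2a(1-a)}=1+\frac1a\le\frac73 .
\]
Hence $7T$ queries suffice for bounded error.
\end{proof}

\section{Application of Symmetric Tensors}
\label{sec:general}
We now turn to the formula for general $h$. For $0\le j,x\le m$ and $0<p<1$, write $q=1-p$, and define the weighted Krawtchouk vectors $K_j^{(m,p)}\in\mathbb R^{m+1}$ by
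\begin{equation}
\label{eqn:K}
K^{(m,p)}_j\elem x=\sqrt{\binom mx p^xq^{m-x}}\;\sum_{i=0}^j(-q)^ip^{j-i}\binom xi\binom{m-x}{j-i}.
\end{equation}
Let $\varkappa_j^{(m,p)}$ be their normalisations. Given a list of reals $d=(d_0,\dots,d_k)$ and $m\le k$, put
\[
M^{(d)}_{m,p}=\sum_{j=0}^m d_{k-m+j}\,\varkappa^{(m,p)}_j\bigl(\varkappa^{(m,p)}_j\bigr)^* .
\]
Let $M^{(d)}_{m,p,t}$ be its submatrix on the rows $x$ with $x+t\notin W_h$ and the columns $x$ with $x+t\in W_h$. Call $d$ \emph{admissible} if $d_k=0$ and $\|M^{(d)}_{m,p,t}\|\le1$ for all integers $0<m\le k$ and $0\le t\le k-m$, and all $0<p<1$.

\begin{thm}
\label{thm:main}
$\Adv(L_h)$ is the supremum of $\max_jd_j$ over all admissible lists $d$.
\end{thm}

We first introduce the space in which the proof takes place. Let $\Omega$ be a finite probability space whose points have positive probability. Let $\cH$ be the space of real symmetric functions on $\Omega^k$, with the inner product $\ip{\phi,\psi}=\E[\phi\psi]$ under the product distribution. For functions $v_1,\dots,v_k$ on $\Omega$, juxtaposition denotes the symmetric product
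\[
(v_1\cdots v_k)(\omega_1,\dots,\omega_k)=\frac1{k!}\sum_{\pi}\prod_{i=1}^k v_i(\omega_{\pi(i)}),
\]
where $\pi$ runs over the permutations of $[k]$. It is commutative and multilinear, and $\|v_1\cdots v_k\|\le\prod_i\|v_i\|$. If $e_0,e_1,\dots$ is an orthonormal basis of $L^2(\Omega)$, then its monomials of degree $k$ form an orthogonal basis of $\cH$, and
\begin{equation}
\label{eqn:norm}
\|e_0^{r_0}e_1^{r_1}\cdots\|^2=\frac{r_0!\,r_1!\cdots}{k!}.
\end{equation}
Indeed, each monomial is the average of one orbit of the product basis of $L^2(\Omega^k)$.

Let $u$ be the constant function $1$ on $\Omega$. Let $\cH_j$ be the span of the products $u^{k-j}v_1\cdots v_j$ in which all $v_i$ have mean zero. Using a basis that contains $u$, we see that $\cH$ is the orthogonal sum of $\cH_0,\dots,\cH_k$. We consider two operators on $\cH$.
\begin{itemize}\itemsep0pt
\item For a list $d$, the operator $G_d$ multiplies $\cH_j$ by $d_j$.
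\item For $Z\subseteq\Omega$, the orthogonal projector $F_Z$ multiplies a function by the indicator of the event that the number of $i$ with $\omega_i\in Z$ belongs to $W_h$.
\end{itemize}

The first lemma relates these operators to admissibility.

\begin{lem}
\label{lem:blocks}
If $Z$ has probability $p\in(0,1)$, then
\[
\|(I-F_Z)G_dF_Z\|\le\max_{0<m\le k,\ 0\le t\le k-m}\|M^{(d)}_{m,p,t}\|.
\]
Equality holds if $Z$ and its complement have at least two points each.
\end{lem}

The second, which is Hoeffding's calculation~\cite{hoeffding}, relates $\cH$ to $k$-subsets. Let $\omega_1,\dots,\omega_n$ be independent samples from $\Omega$, and write $\omega_A=(\omega_i)_{i\in A}$.

\begin{lem}
\label{lem:covariance}
Let $\phi,\psi\in\cH$ have components $\phi_j,\psi_j\in\cH_j$. Then, for all $A,B\in\cC$,
\[
\E\bigl[\phi(\omega_A)\psi(\omega_B)\bigr]=\sum_{j=0}^k\binom{|A\cap B|}{j}\binom kj^{-1}\ip{\phi_j,\psi_j}.
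\]
\end{lem}

We postpone the proofs of both lemmas and derive the theorem first.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{From a matrix to a list.} Let $\Gamma$ be feasible for some $n$. After changing its sign if necessary, there is a unit vector $c$ with $c^*\Gamma c=\|\Gamma\|$. Define
\begin{equation}
\label{eqn:d}
d_j=\sum_{A,B\in\cC}c_Ac_B\,\Gamma\elem{A,B}\binom{|A\cap B|}{j}\binom kj^{-1}.
\end{equation}
Then $d_0=\|\Gamma\|$. Also, $d_k=0$, because only the diagonal of $\Gamma$ contributes to it. We show that $d$ is admissible.

Given $p$, let $\Omega$ have four points, of probabilities $p/2,p/2,q/2,q/2$, and let $Z$ consist of the first two. Take $\phi$ in the range of $I-F_Z$ and $\psi$ in the range of $F_Z$. Sample $\omega_1,\dots,\omega_n$, and define a random set and two random vectors by
\[
S=\{i\in[n]\mid\omega_i\in Z\},\qquad x_A=c_A\,\phi(\omega_A),\qquad y_B=c_B\,\psi(\omega_B).
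\]
Exactly $|A\cap S|$ entries of $\omega_A$ lie in $Z$. So $x$ is supported on the sets with $f_A(S)=0$, and $y$ on the sets with $f_B(S)=1$. Feasibility then gives $|x^*\Gamma y|\le\|x\|\,\|y\|$ for every outcome. Next, $\E\|x\|^2=\|\phi\|^2$ and $\E\|y\|^2=\|\psi\|^2$. By Lemma~\ref{lem:covariance}, \eqref{eqn:d}, and the Cauchy--Schwarz inequality,
\[
|\ip{\phi,G_d\psi}|=\bigl|\E[x^*\Gamma y]\bigr|\le\E\bigl[\|x\|\,\|y\|\bigr]\le\|\phi\|\,\|\psi\| .
\]
Thus $\|(I-F_Z)G_dF_Z\|\le1$, and $d$ is admissible by the equality case of Lemma~\ref{lem:blocks}. So the supremum is at least $\Adv(L_h^n)$ for every $n$.

\medskip
\emph{From a list to a matrix.} Let $d$ be admissible. Take $\Omega=[n]$ with the uniform distribution, and let $n\to\infty$ through even values, with $k$ and $d$ fixed. Note that $\|G_d\|\le\max_j|d_j|$ stays bounded.

Let $g_a$ be $\sqrt n$ times the indicator of $a\in[n]$. For $A=\{a_1,\dots,a_k\}\in\cC$, put $\chi_A=\sqrt{k!}\;g_{a_1}\cdots g_{a_k}$. This is the normalised indicator of the $k!$ orderings of $A$. The $\chi_A$ are orthonormal, and the projector $P$ onto their span sets a function to zero on the tuples with a repeated entry. Define the symmetric matrix
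\[
\Gamma\elem{A,B}=\ip{\chi_A,G_d\chi_B}.
\]
It has the following three properties.
\begin{itemize}
\item \emph{$\|\Gamma\circ\Delta_S\|\le1$ for all $S$.} If $S$ is $\emptyset$ or $[n]$, the submatrix is empty. Otherwise, $F_S\chi_A=f_A(S)\chi_A$ shows that $\|\Gamma\circ\Delta_S\|\le\|(I-F_S)G_dF_S\|$, and Lemma~\ref{lem:blocks} applies.

\item \emph{The diagonal entries are uniformly $o(1)$.} Replacing each factor $g_a$ of $\chi_A$ by the mean-zero function $g_a-u/\sqrt n$ moves $\chi_A$ by at most $k\sqrt{k!/n}$. The result lies in $\cH_k$, where $G_d$ vanishes.

\item \emph{$\|\Gamma\|\ge d_j-o(1)$ for each $j$.} Take $v\colon[n]\to\{1,-1\}$ of mean zero, and let $\phi=\binom kj^{1/2}u^{k-j}v^j$. This is a unit vector in $\cH_j$ whose values are at most $\binom kj^{1/2}$ in absolute value. A random tuple has a repeated entry with probability at most $k^2/n$, so $\|\phi-P\phi\|=o(1)$. Hence $\|\Gamma\|\ge\ip{P\phi,G_dP\phi}=d_j+o(1)$.
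\end{itemize}
Setting the diagonal to zero changes $\|\Gamma\|$ by $o(1)$ and does not affect any $\Gamma\circ\Delta_S$. The resulting matrix is feasible, so $\Adv(L_h)\ge\max_jd_j$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:blocks}]
Let $e_0$ and $e_1$ be the normalised indicators of $\Omega\setminus Z$ and $Z$. Extend them to an orthonormal basis $e_0,e_1,e_2,\dots$ of $L^2(\Omega)$, each element of which is supported inside $Z$ or outside $Z$. We have
\[
u=\sqrt q\,e_0+\sqrt p\,e_1,\qquad\text{and we put}\qquad v=\sqrt p\,e_0-\sqrt q\,e_1 .
\]
Then $u,v,e_2,e_3,\dots$ is an orthonormal basis too.

Let $0\le m\le k$, let $w$ be a monomial of degree $k-m$ in $e_2,e_3,\dots$, and let $t$ be the number of its factors supported in $Z$, counted with multiplicity. The two orthogonal families
\[
\{e_0^{m-x}e_1^xw\}_{x=0}^m\qquad\text{and}\qquad\{u^{m-j}v^jw\}_{j=0}^m
\]
span the same space $V_w$, and $\cH$ is the orthogonal sum of these spaces. The first family diagonalises $F_Z$, because its $x$th member is supported on the tuples with exactly $x+t$ entries in $Z$. The second family diagonalises $G_d$, because its $j$th member lies in $\cH_{k-m+j}$.

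We now find the coordinates of $u^{m-j}v^jw$ in the normalised first family. By~\eqref{eqn:norm}, the factor $w$ scales all of them equally, so we may drop it and work on $\Omega^m$. There, the normalised $e_0^{m-x}e_1^x$ is the normalised indicator of the event that exactly $x$ entries lie in $Z$. This event has probability $\binom mxp^xq^{m-x}$. The function $\sqrt{pq}\,v$ equals $-q$ on $Z$ and $p$ elsewhere, so on this event $u^{m-j}v^j$ takes the constant value
\[
\binom mj^{-1}(pq)^{-j/2}\sum_{i=0}^j(-q)^ip^{j-i}\binom xi\binom{m-x}{j-i}.
\]
The $x$th coordinate is this value times the square root of the probability. By~\eqref{eqn:K}, the coordinate vector is proportional to $\varkappa_j^{(m,p)}$.

Consequently, $G_d$ acts on $V_w$ as $M^{(d)}_{m,p}$, and $(I-F_Z)G_dF_Z$ acts as $M^{(d)}_{m,p,t}$ padded by zeroes. For $m=0$ it acts as zero, since $V_w$ is one-dimensional. This proves the inequality. If $Z$ and its complement have at least two points each, then each of them supports some $e_i$ with $i\ge2$. In that case every pair $(m,t)$ occurs, and we get equality.
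\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:covariance}]
By the definition of $\cH_j$, we can write
\[
\phi_j(\omega_A)=\sum_{J\subseteq A,\ |J|=j}\tilde\phi_j(\omega_J),
\]
where $\tilde\phi_j$ is a symmetric function of $j$ arguments whose mean over any one argument is zero. Write $\psi_j$ in the same way. If $J\ne J'$, then $\tilde\phi_{|J|}(\omega_J)\,\tilde\psi_{|J'|}(\omega_{J'})$ has mean zero, as we see by averaging over a variable that occurs in only one factor. Only the terms with $J=J'\subseteq A\cap B$ remain, so
\[
\E\bigl[\phi(\omega_A)\psi(\omega_B)\bigr]=\sum_{j=0}^k\binom{|A\cap B|}j\ip{\tilde\phi_j,\tilde\psi_j}.
\]
Applied to $\phi_j$ and $\psi_j$ with $A=B$, the same identity gives $\ip{\phi_j,\psi_j}=\binom kj\ip{\tilde\phi_j,\tilde\psi_j}$.
\end{proof}

\section{Exact-Half Function}
\label{sec:half}
Let $s=\floor{k/2}$. The function $h=\text{EXACT-HALF}_k$ is given by $W_h=\{s\}$.

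\begin{thm}
\label{thm:half}
$Q(L_{\text{\rm EXACT-HALF}_k})=\Theta(k^{1/4})$.
\end{thm}

\begin{proof}
For the lower bound, let $n>k^2$. Then $k$ independent uniform elements of $[n]$ are distinct with probability at least $1/2$, and conditioned on this they form a uniform $A\in\cC$. So, for any $S$, with $p=|S|/n$,
\[
\Pr_A[f_A(S)=1]\le2\binom ksp^s(1-p)^{k-s}\le2\binom ks4^{-s}=O(1/\sqrt k)
\]
by~\eqref{eqn:binomial}. Lemma~\ref{lem:hybrid} with $g=0$ gives $\Omega(k^{1/4})$.

The algorithm works in rounds. A round prepares the uniform superposition over all $S$ with $f_A(S)=1$, applies a Hadamard gate to each qubit, and measures a set $B$. By~\eqref{eqn:binomial} and Lemma~\ref{lem:amplification}, this takes at most $Ck^{1/4}$ queries, where $C$ is an absolute constant.

Before the Hadamard gates, each qubit outside $A$ is in the state $(\ket0+\ket1)/\sqrt2$, so $B\subseteq A$. The qubits in $A$ hold a superposition of strings of weight $s$, which is an eigenvector of the Pauli operator $\sigma_z^{\otimes k}$. After the Hadamard gates, they hold an eigenvector of $\sigma_x^{\otimes k}$. So the outcomes $B$ and $A\setminus B$ are equally likely, and $m=|A\setminus B|$ has expectation $k/2$.

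The algorithm knows $m=k-|B|$, and it has finished if $m=0$. Otherwise, it picks a subset $B'\subseteq B$ of size $\floor{k/2}-\floor{m/2}$, a number between $0$ and $|B|$. For $S\subseteq[n]\setminus B$,
\[
f_A(S\cup B')=1\quad\Longleftrightarrow\quad|S\cap(A\setminus B)|=\floor{m/2}.
\]
This is an exact-half oracle for the hidden $m$-subset $A\setminus B$, and a query to it costs one query to $f_A$. The next round is run on this oracle, with $m$ in place of $k$. The output is the union of all measured sets.

Let $k_i$ be the number of elements still unknown after $i$ rounds, with $k_i=0$ once the algorithm has finished. Then $\E k_i=k/2^i$. By concavity, the expected number of queries is at most
\[
C\sum_{i\ge0}\E\bigl[k_i^{1/4}\bigr]\le C\sum_{i\ge0}(k/2^i)^{1/4}=O(k^{1/4}).\qedhere
\]
\end{proof}

\section{Majority Function}
\label{sec:majority}
For $h=\text{MAJORITY}_k$, we have $f_A(S)=1$ iff $|A\cap S|\ge k/2$.

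\begin{thm}
\label{thm:majority}
$Q(L_{\text{\rm MAJORITY}_k})=O(k^{1/4})$.
\end{thm}

\begin{proof}
If $k$ is even, then $|A\cap S|=k/2$ iff $f_A(S)=f_A([n]\setminus S)=1$. So four queries, two of them for uncomputation, implement the exact-half oracle, and Theorem~\ref{thm:half} applies.

If $k$ is odd, use one query to prepare $2^{-n/2}\sum_S(-1)^{f_A(S)}\ket S$, apply Hadamard gates, and measure a set $B$. As before, $B\subseteq A$. The amplitude of $B=\emptyset$ is zero, because $f_A$ is balanced. Pick $a\in B$. If $k=1$, we are done. Otherwise, $S\mapsto f_A(S\cup\{a\})$, for $S\subseteq[n]\setminus\{a\}$, is the majority oracle for the set $A\setminus\{a\}$, whose size is even.
\end{proof}

\section{Further Observations}
\label{sec:further}
We first recover the exactness result~\cite[Proposition 11]{belovs}, by the same use of amplitude amplification as in that paper.

\begin{prp}
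The upper bounds for $L_{\mathrm{OR}_k}$, $L_{\text{\rm EXACT-HALF}_k}$ and $L_{\text{\rm MAJORITY}_k}$ are attained, in the worst case, by algorithms that succeed with certainty.
\end{prp}

\begin{proof}
When $|A|=k$, the number of queries made by each of our algorithms has a distribution that depends only on $k$. For OR it is determined by $T$ and $a=(\cos\theta)^{2k}$, and for the other two by the law of the sequence $(k_i)$. So the truncated algorithm of Section~\ref{sec:prelim} finishes with a known probability of at least $2/3$, and it is correct whenever it finishes. Defer its measurements, record in a flag qubit whether it has finished, and apply Lemma~\ref{lem:amplification} to that flag.
\end{proof}

Next, the bounded-error algorithm of Theorem~\ref{thm:group} is time-efficient as it stands. It uses $n+1$ qubits if the answer qubit is reset after each test, and it applies $n$ single-qubit rotations per query. This gives $O(\sqrt k)$ queries and $O(n\sqrt k)$ one-qubit gates. The algorithm of~\cite{ms} achieves these bounds up to logarithmic factors.

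\section{Discussion}
We have proved the general formula of~\cite{belovs} without representation theory, and its three complexity bounds without the adversary method. For OR and exact-half, the explicit algorithms are optimal. For majority, we recover the bound of~\cite{belovs}, but not the stronger $O(\log k)$ bound of~\cite{knw}. That bound would follow from our recursion if one could learn a constant fraction of $A$ with $O(1)$ majority queries. Is there such a procedure?

The algorithms of Sections~\ref{sec:group} and~\ref{sec:half} learn the exact-$\ell$ function for $\ell=0$ and $\ell=\floor{k/2}$, respectively. It would be interesting to combine them into an optimal algorithm for the values of $\ell$ in between.

\end{document}
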